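\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\EP}{\mathbb{P}}
\newcommand{\D}{\mathbf{D}_2}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\rate}{\mathcal{E}}

\begin{document}

\title{Certifying Outlier Resistance Coordinate by Coordinate:
A Short Proof and Explicit Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast algorithms for outlier-resistant estimation return fixed points of
quantile thresholding, which need not minimize the loss. The main theorem of
She, Wang and Shen states that these fixed points nevertheless attain the
minimax error rate, under a regularity condition that is relaxed by a good
starting point. We give a short, self-contained proof of the whole theorem. A
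scalar inequality, summed over the coordinates, deals with the nonconvexity,
and one Gaussian integral deals with the noise. Both assertions then follow from
the same deterministic bound, with no surrogate function, covering number or
chaining. The constants are explicit, and the factor by which the initial risk
may exceed the target rate grows from $R$ to $R^2$, which is the best possible
order.
\end{abstract}

\section{Introduction}

A few grossly wrong observations can ruin a statistical fit. One remedy gives
each observation its own shift parameter and requires most shifts to vanish
\citep{SO11}. For a design $X\in\mathbb R^{n\times p}$, a response $y$ and a
differentiable, possibly nonconvex loss $l$, \citet{SWS22} considered
\begin{equation}\label{eq:problem}
\min_{\beta\in\mathbb R^p,\,\gamma\in\mathbb R^n} l(X\beta+\gamma;y)
\quad\text{s.t.}\quad \|\beta\|_0\le q_\beta,\ \|\gamma\|_0\le q_\gamma .
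\end{equation}
Their algorithms yield solutions to a pair of thresholding equations, called
\emph{A-estimators}. Their main result, Theorem~4 there, bounds the prediction
risk of every such solution. The aim of this paper is to prove that theorem by
elementary means.

The original proof has three stages. First, the thresholding equations are
recast as the minimization of a joint surrogate function, to which a quadratic
growth lemma based on \citet{SC17} is applied. Second, the prediction error is
split into two orthogonal parts, and each part is controlled by covering numbers
and Dudley's integral. Third, the starting point is brought in through another
risk inequality, which is mixed with the first after an auxiliary parameter has
been tuned. \citet{SSB23} later obtained results of the same type for one block
of parameters with $\ell_2$-shrinkage.

The closest work in optimization is that of \citet{LB20}, who sharpened
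\citet{JTK14} by computing the \emph{relative concavity} of hard thresholding.
They deduce in a few lines that a fixed point has no larger loss than any
sufficiently sparse competitor. That comparison of loss values does not recover
the theorem in question. For the quadratic loss it needs twice the restricted
curvature \citep[cf.][Remark~3]{SSB23}, and it makes no use of the starting
point.

We make three contributions. a) The combinatorial step is reduced to the scalar
inequality \eqref{eq:scalar}, whose correction terms cancel on summation. No
differences of supports have to be counted, and ties or degenerate supports need
no separate treatment. b) Both assertions of the theorem are read off from one
deterministic bound, \eqref{eq:basic}. The estimator and its starting point
share a single noise variable, so probability is used only once. c) The shorter
argument proves more. It gives explicit constants and the sharp order of the
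admissible initial risk, and it also yields the geometric convergence of the
regression iterates.

Our two lemmas are proved in full, but neither is claimed as a new inequality.
Lemma~\ref{lem:threshold} is the upper bound in Lemma~1 of \citet{LB20}, for
which we supply the coordinatewise proof; the description of fixed points that
opens this proof goes back to \citet{BE13}. Lemma~\ref{lem:noise} uses Gaussian
averaging as in \citet{HKZ12}. Adjoining the true signal to each candidate
subspace is a device from model selection; see \citet[Chapter~2]{Giraud21}.

Section~\ref{sec:risk} states the theorem and compares it with the original.
Section~\ref{sec:iter} treats the iterates, and Section~\ref{sec:summary}
concludes. The entire proof of the main theorem is in
Appendix~\ref{app:main}.

\paragraph{Notation.}
We write $l(\eta)$ for $l(\eta;y)$, $\bar\beta=[\beta^T,\gamma^T]^T$ and
$\bar X_\rho=[X/\sqrt\rho\ \ I]$. The quantile thresholding $\Theta^\#(z;q)$
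retains $q$ entries of $z$ of largest magnitude and sets the others to zero,
with ties broken arbitrarily. The orthogonal projection onto a subspace $V$ is
$\Proj_V$. Let $\D(\eta,\eta')=\|\eta-\eta'\|_2^2/2$ and
\begin{align*}
\Delta_l(\eta,\eta')&=l(\eta)-l(\eta')-\langle\nabla l(\eta'),\eta-\eta'\rangle,\\
2\bar\Delta_l(\eta,\eta')&=\Delta_l(\eta,\eta')+\Delta_l(\eta',\eta)
=\langle\nabla l(\eta)-\nabla l(\eta'),\eta-\eta'\rangle .
\end{align*}
We set $a\vee b=\max\{a,b\}$ and read $q\log(en/q)$ as $0$ when $q=0$. Cited
results are numbered as in the arXiv versions.

\section{Prediction Risk of A-estimators}\label{sec:risk}

The design $X$ and the truth $(\beta^*,\gamma^*)$ are nonrandom. Put
$s^*=\|\beta^*\|_0$, $o^*=\|\gamma^*\|_0$ and $\eta^*=X\beta^*+\gamma^*$. As in
\citet{SWS22}, the \emph{effective noise} $\epsilon=-\nabla l(\eta^*)$ is
sub-Gaussian with scale at most $\sigma>0$, that is,
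\begin{equation}\label{eq:subg}
\EE\exp(\langle\epsilon,\alpha\rangle^2/\sigma^2)\le2
\quad\text{for all unit vectors }\alpha\in\mathbb R^n .
\end{equation}
Its components may be dependent. An A-estimator is any measurable solution of
\begin{equation}\label{eq:fixed}
\begin{cases}
\hat\beta=\Theta^\#(\hat\beta-X^T\nabla l(\hat\eta)/\rho;\,q_\beta),\\
\hat\gamma=\Theta^\#(\hat\gamma-\nabla l(\hat\eta);\,q_\gamma),
\end{cases}
\qquad \hat\eta=X\hat\beta+\hat\gamma,
\end{equation}
where $\rho>0$. A \emph{starting point} for it is a possibly data-dependent pair
$(\beta^{(0)},\gamma^{(0)})$, feasible for \eqref{eq:problem}, such that
\begin{equation}\label{eq:descent}
l(\hat\eta)\le l(\eta^{(0)}),\qquad \eta^{(0)}=X\beta^{(0)}+\gamma^{(0)} .
\end{equation}
The descent property \eqref{eq:descent} is implicit in the original statement
and is used explicitly in its proof \citep[Appendix~A.5]{SWS22}.
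Remark~\ref{rem:sharp} shows that it cannot be omitted. The target rate is
\[
\rate=\sigma^2\Big\{q_\gamma\log\frac{en}{q_\gamma}
+q_\beta\log\frac{ep}{q_\beta}+1\Big\}.
\]

\begin{thm}\label{thm:main}
Assume \eqref{eq:subg}. Let $\vartheta\ge1$ and $\delta>0$, let
$q_\beta\in[\vartheta s^*,p]$ and $q_\gamma\in[\vartheta o^*,n]$ be integers,
and let $(\hat\beta,\hat\gamma)$ satisfy \eqref{eq:fixed}. Conditions
\eqref{eq:reg1} and \eqref{eq:reg2} below are understood to hold for all
$\bar\beta,\bar\beta'$ with $\|\beta\|_0\le q_\beta$,
$\|\gamma\|_0\le q_\gamma$, $\|\beta'\|_0\le s^*$ and $\|\gamma'\|_0\le o^*$.

(i) If
\begin{equation}\label{eq:reg1}
(2\bar\Delta_l-\delta\D)(\bar X_\rho\bar\beta,\bar X_\rho\bar\beta')
\ge\frac1{\sqrt\vartheta}\D(\bar\beta,\bar\beta'),
\end{equation}
then $\EE\,\D(\hat\eta,\eta^*)\le6\rate/\delta^2$.

(ii) Suppose that $\nabla l$ is $1$-Lipschitz and that a starting point
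satisfies $\EE\,\D(\eta^{(0)},\eta^*)\le KR^2\rate$, where $K\ge0$ and
$1\le R<\infty$. Let $C>0$ be arbitrary. If
\begin{equation}\label{eq:reg2}
\Big\{2\Big(1-\frac1R\Big)\bar\Delta_l+\frac{C}{R(R\delta\vee1)}\Delta_l
-\delta\D\Big\}(\bar X_\rho\bar\beta,\bar X_\rho\bar\beta')
\ge\frac{1-1/R}{\sqrt\vartheta}\D(\bar\beta,\bar\beta'),
\end{equation}
then $\EE\,\D(\hat\eta,\eta^*)\le\{6(1\vee C)^2+3C+4CK\}\,\rate/\delta^2$.
\end{thm}

Taking $q_\beta=\vartheta s^*$ and $q_\gamma=\vartheta o^*$ gives Theorem~4 of
\citet{SWS22} in full. The conditions \eqref{eq:reg1} and \eqref{eq:reg2} are
theirs, the Lipschitz condition is their standing assumption, and their case
$R=+\infty$ is part~(i). They require an initial risk of $O(R)\rate$, whereas
$O(R^2)\rate$ suffices here. They also assume centered noise, no ties in
$\Theta^\#$, and the equalities $\|\hat\beta\|_0=q_\beta$ and
$\|\hat\gamma\|_0=q_\gamma$. None of these three assumptions is needed.

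\begin{remark}
The proof gives two further bounds. Under \eqref{eq:reg1}, inequalities
\eqref{eq:Z} and \eqref{eq:basic} show that
$\D(\hat\eta,\eta^*)\le(6\rate+4\sigma^2x)/\delta^2$ with probability at least
$1-e^{-x}$, for every $x\ge0$. For a global minimizer of \eqref{eq:problem},
the same argument with $(a,b)=(0,1)$ and $G\le0$ gives the conclusion of (i)
whenever $\Delta_l\ge\delta\D$ on the same sparse pairs. This is Theorem~A.2 of
\citet{SWS22}.
\end{remark}

\begin{remark}\label{rem:sharp}
The order $R^2$ is sharp. Take $n=p=2$, $s^*=q_\beta=\vartheta=1$,
$o^*=q_\gamma=0$, $C=1$ and $\delta=1/(2R)$. Let $\beta^*=[m,0]^T$ with $m>0$
and $l(\eta)=\D(\eta,X\beta^*)$, so that $\epsilon=0$ and $\sigma=1$ is
admissible. Let the columns of $X$ be unit vectors with inner product
$r\in(1/(1+\delta),1)$, and put $\rho=(2+\delta)(1-r)$. The smallest eigenvalue
of $X^TX/\rho$ is $1/(2+\delta)$, so \eqref{eq:reg2} follows from
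$(2a+\delta)/(2+\delta)\ge a$, where $a=1-1/R$.

The gradient step sends $\hat\beta=[0,rm]^T$ to $[(1+r)m/(2+\delta),\,rm]^T$,
whose second entry is the larger. Thus $\hat\beta$ solves \eqref{eq:fixed}. Its
error $(1-r^2)m^2/2$ can be made equal to $KR^2\rate=K\rate/(4\delta^2)$ for
any $K>0$. Since $\hat\beta$ is a starting point for itself, the constant in
(ii) must grow linearly in $K$. If \eqref{eq:descent} were dropped, $\beta^*$
would qualify as a starting point with $K=0$, and (ii) would be false.
\end{remark}

\section{Iterative Quantile-thresholding in Regression}\label{sec:iter}

The same two lemmas apply before a fixed point is reached. Let
$y=X\beta^*+\gamma^*+\epsilon$, let $H$ be the orthogonal projection onto the
range of $X$, and let $\nu\ge0$. The regression algorithm of \citet{SWS22} is
\begin{equation}\label{eq:iq}
\gamma^{(t+1)}=\Theta^\#\Big(\frac{H\gamma^{(t)}+(I-H)y}{1+\nu};\,q\Big),
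\qquad X\beta^{(t)}=H(y-\gamma^{(t)}),\qquad t\ge1 .
\end{equation}

\begin{thm}\label{thm:iter}
Assume \eqref{eq:subg}, $\vartheta>1$ and $\vartheta o^*\le q\le n$. Suppose
that, for some $\varepsilon\in(0,1)$, $\|Hv\|_2^2\le(1-\varepsilon)\|v\|_2^2$
whenever $\|v\|_0\le q+o^*$, and that
$\kappa:=(1+\nu)(1-\vartheta^{-1/2})/(1-\varepsilon)-1>0$. Write
$h_t=\gamma^{(t)}-\gamma^*$. Then for any $x\ge0$, with probability at least
$1-e^{-x}$, for all $t\ge1$,
\[
\|Hh_t\|_2^2\le\frac{\|Hh_1\|_2^2}{(1+\kappa)^{t-1}}
+\frac\nu\kappa\|\gamma^*\|_2^2
+\frac{\sigma^2}\kappa\Big(3q\log\frac{en}q+3+2x\Big).
\]
\end{thm}

With $q=\vartheta o^*\ge1$ and $x=q\log(en/q)\ge\log n$, this is the first bound
in Theorem~2(b) of \citet{SWS22}, with the same $\kappa$. Their second bound
follows from the identity $X(\beta^{(t)}-\beta^*)=H\epsilon-Hh_t$. Indeed,
Lemma~\ref{lem:noise} with $N=1$ and Markov's inequality give
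$\|H\epsilon\|_2^2\le\sigma^2(3p+2)$ with probability at least $1-e^{-p}$. The
independence of the $\epsilon_i$ assumed there is therefore unnecessary.

\section{Summary}\label{sec:summary}

The accuracy of A-estimators rests on two facts. At a fixed point, the
coordinates retained in excess pay for the true coordinates that were missed.
Moreover, the prediction error of every feasible point lies in one fixed family
of low-dimensional subspaces. Substituting these facts into the regularity
condition leaves a quadratic inequality for the error, and solving it before
taking expectations gives both parts of the theorem.

\appendix
\numberwithin{equation}{section}
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We use two lemmas, proved at the end of this subsection.

\begin{lemma}\label{lem:threshold}
If $\xi=\Theta^\#(\xi-g;q)$ and $\vartheta\|\xi^*\|_0\le q$ with
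$\vartheta\ge1$, then
$\langle g,\xi-\xi^*\rangle\le\D(\xi,\xi^*)/\sqrt\vartheta$.
\end{lemma}

\begin{lemma}\label{lem:noise}
Let $V_1,\dots,V_N\subset\mathbb R^n$ be nonrandom subspaces of dimension at
most $d$, and let $Z=\max_k\|\Proj_{V_k}\epsilon\|_2$. Under \eqref{eq:subg},
$\EE\exp\{Z^2/(2\sigma^2)\}\le2^{1+d/2}N$.
\end{lemma}

\emph{The noise.}
Consider the subspaces spanned by $\eta^*$, $q_\beta$ columns of $X$ and
$q_\gamma$ columns of $I$. With $P=\rate/\sigma^2-1$, we have
$N=\binom p{q_\beta}\binom n{q_\gamma}\le e^P$ and
$d=q_\beta+q_\gamma+1\le P+1$, so $2^{1+d/2}N\le e^{3(P+1)/2}$.
Lemma~\ref{lem:noise} and the inequalities of Jensen and Markov give
\begin{equation}\label{eq:Z}
\EE Z^2\le3\rate,\qquad \EP(Z^2>3\rate+2\sigma^2x)\le e^{-x}.
\end{equation}
If $\eta=X\beta+\gamma$ with $(\beta,\gamma)$ feasible, then $\eta-\eta^*$ lies
in one of these subspaces. Hence
$|\langle\epsilon,\eta-\eta^*\rangle|\le Z\|\eta-\eta^*\|_2$.

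\emph{The deterministic bound.}
Let $u=\hat\eta-\eta^*$ and $G=l(\hat\eta)-l(\eta^*)$. Apply
Lemma~\ref{lem:threshold} to each line of \eqref{eq:fixed}, multiply the first
result by $\rho$, and add:
\[
\langle\nabla l(\hat\eta),u\rangle\le
T:=\{\rho\D(\hat\beta,\beta^*)+\D(\hat\gamma,\gamma^*)\}/\sqrt\vartheta .
\]
Set $(a,b)=(1,0)$ in case (i), and $a=1-1/R$, $b=C/\{R(R\delta\vee1)\}$ in case
(ii). The regularity condition at $(\sqrt\rho\,\hat\beta,\hat\gamma)$ and
$(\sqrt\rho\,\beta^*,\gamma^*)$ is the first inequality in
\[
\frac\delta2\|u\|_2^2
\le a\{\langle\nabla l(\hat\eta)+\epsilon,u\rangle-T\}
+b\{G+\langle\epsilon,u\rangle\}
\le(a+b)Z\|u\|_2+bG .
\]
Since $(a+b)Z\|u\|_2\le\delta\|u\|_2^2/4+(a+b)^2Z^2/\delta$, we obtain
\begin{equation}\label{eq:basic}
\delta^2\,\D(\hat\eta,\eta^*)\le2(a+b)^2Z^2+2b\delta G .
\end{equation}

\emph{Expectations.}
Part (i) is immediate from \eqref{eq:Z} and \eqref{eq:basic}. In case (ii),
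$a+b\le1\vee C$ and $b\delta\le C/R^2$. With $u_0=\eta^{(0)}-\eta^*$,
property \eqref{eq:descent} and the Lipschitz condition give
\[
G\le l(\eta^{(0)})-l(\eta^*)
\le-\langle\epsilon,u_0\rangle+\tfrac12\|u_0\|_2^2
\le\tfrac12Z^2+\|u_0\|_2^2 .
\]
The last expression has mean at most $(3/2+2KR^2)\rate$. So \eqref{eq:basic}
yields
\[
\delta^2\,\EE\,\D(\hat\eta,\eta^*)\le\{6(1\vee C)^2+3C/R^2+4CK\}\,\rate,
\]
which proves (ii) because $R\ge1$. \qed

\paragraph{Proof of Lemma \ref{lem:threshold}}
Let $\mathcal J$ be the set of the $q$ retained indices, $\tau=\|g\|_\infty$ and
$h=\xi-\xi^*$. The equation says that $g_j=0$ on $\mathcal J$ and $\xi_j=0$ off
$\mathcal J$. Retained entries dominate discarded ones, so $|\xi_j|\ge\tau$ on
$\mathcal J$. We claim that for every $j$,
\begin{equation}\label{eq:scalar}
2\sqrt\vartheta\,g_jh_j+\tau^2\,1_{j\in\mathcal J}
\le h_j^2+\vartheta\tau^2\,1_{\xi_j^*\ne0}.
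\end{equation}
If $\xi_j^*=0$, then $h_j=\xi_j$, so $g_jh_j=0$ and
$\tau^21_{j\in\mathcal J}\le h_j^2$. Otherwise, combine
$2\sqrt\vartheta g_jh_j\le h_j^2+\vartheta g_j^2$ with
$\vartheta g_j^2+\tau^21_{j\in\mathcal J}\le\vartheta\tau^2$. Summing
\eqref{eq:scalar} over $j$ and using $\vartheta\|\xi^*\|_0\le q$ leaves
$2\sqrt\vartheta\langle g,h\rangle\le\|h\|_2^2$. \qed

\paragraph{Proof of Lemma \ref{lem:noise}}
Rescale so that $\sigma=1$. For $v\ne0$ we have
$\langle\epsilon,v\rangle\le\langle\epsilon,v/\|v\|_2\rangle^2+\|v\|_2^2/4$.
Thus \eqref{eq:subg} gives
$\EE e^{\langle\epsilon,v\rangle}\le2e^{\|v\|_2^2/4}$ for every $v$. Let
$w\sim\mathcal N(0,\Proj_{V_k})$ be independent of $\epsilon$. Integrating in
the two orders,
\[
\EE e^{\|\Proj_{V_k}\epsilon\|_2^2/2}=\EE e^{\langle\epsilon,w\rangle}
\le2\,\EE e^{\|w\|_2^2/4}=2\cdot2^{(\dim V_k)/2}.
\]
Now bound the maximum over $k$ by the sum. \qed

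\subsection{Proof of Theorem \ref{thm:iter}}

Define $Z$ from the images under $I-H$ of the subspaces spanned by $\gamma^*$
and $q$ columns of $I$. As in \eqref{eq:Z},
$Z^2\le\sigma^2\{3q\log(en/q)+3+2x\}$ with probability at least $1-e^{-x}$.
Write $h=h_{t+1}$. By \eqref{eq:iq}, Lemma~\ref{lem:threshold} applies with
$\xi=\gamma^{(t+1)}$, $\xi^*=\gamma^*$ and
$g=h-\{Hh_t+(I-H)\epsilon-\nu\gamma^*\}/(1+\nu)$. It gives
\begin{align*}
(1+\nu)(2-\vartheta^{-1/2})\|h\|_2^2
&\le2\langle Hh_t,Hh\rangle+2\langle\epsilon,(I-H)h\rangle
-2\nu\langle\gamma^*,h\rangle\\
&\le\|Hh_t\|_2^2+Z^2+\nu\|\gamma^*\|_2^2+(1+\nu)\|h\|_2^2,
\end{align*}
where we used $\|Hh\|_2^2+\|(I-H)h\|_2^2=\|h\|_2^2$. Since
$\|h\|_0\le q+o^*$, it follows that
\[
(1+\kappa)\|Hh_{t+1}\|_2^2\le\|Hh_t\|_2^2+Z^2+\nu\|\gamma^*\|_2^2 .
\]
Iterating and using $\sum_{k\ge1}(1+\kappa)^{-k}=1/\kappa$ finishes the proof.
\qed

\end{document}
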